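# PRIMAL RECOVERY FROM APPROXIMATE LAGRANGIAN SOLUTIONS AT THE VECTOR BALANCING RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Lagrangian relaxation of a possibly nonconvex problem with $m$ bounded blocks and $n$ coupling constraints, whose convexification is feasible. The subproblem solvers need only be $\epsilon$-accurate in total and in expectation, where $\epsilon$ is unknown but does not exceed the bound on the objective's range. Given a set that bounds the blocks, our method uses $m/\delta$ subproblem solutions, up to logarithmic factors, to solve the convexified problem with high probability, with objective error $\epsilon+\delta$ and infeasibility $\delta\beta$. Here $\delta\le1$, infeasibility is measured in any given norm, and $\beta$ is the vector balancing constant of the bounding set in that norm. For equality constraints and $m/\delta$ at least of order $n\log n$, this count is optimal up to logarithmic factors, for every norm and bounding set, among methods that combine the returned solutions. For blocks of Euclidean diameter one, $O(m\log^2m)$ subproblem solutions yield an $(\epsilon+1)$-optimal point of the original, unconvexified problem that violates each constraint by $O(\sqrt{\log n})$. Lagrange multipliers need not exist.

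**Key words.** Lagrangian relaxation, approximate subgradients, bundle methods, primal recovery, oracle complexity, discrepancy

**AMS subject classifications.** 90C25, 90C26, 90C60, 65K05

## 1. Introduction.

We are concerned with the separable problem

$$\sup\ \sum_{i=1}^m\psi_{0i}(z_i)\quad\text{s.t.}\quad\sum_{i=1}^m\psi_i(z_i)\in S^*,\quad z_i\in Z_i,\ i=1\colon m. \tag{1.1}$$

Here the $Z_i$ are arbitrary nonempty sets, $\psi_{0i}:Z_i\to\mathbb R$, $\psi_i:Z_i\to\mathbb R^n$, and $S^*$ is the dual of a closed convex cone $S\subset\mathbb R^n$. Thus $S=\mathbb R^n_+$ gives inequalities and $S=\mathbb R^n$ gives equalities. We write vectors of $\mathbb R^{1+n}$ as $s=(s_0,s')$ and let $a_i:=(\psi_{0i},\psi_i)$. The *dual function* and its optimal value are

$$f(y):=\sum_{i=1}^m\sup_{z\in Z_i}\langle a_i(z),(1,y)\rangle,\qquad f_*:=\inf_Sf. \tag{1.2}$$

The blocks are accessible only through an *oracle*. One *call* specifies a block $i$ and a multiplier $y\in S$, and returns a random point $z_i(y)\in Z_i$ together with $a_i(z_i(y))$. The law of this point may depend on the past. We require that, conditionally on the past,

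$$\sum_{i=1}^m\mathbb E\,\langle a_i(z_i(y)),(1,y)\rangle\ge f(y)-\epsilon\quad\text{for all }y\in S, \tag{1.3}$$

for an *unknown* tolerance $\epsilon\ge0$. Our remaining assumptions are that, for a known symmetric convex body $D\subset\mathbb R^n$, all $i$, and all $z,\tilde z\in Z_i$,

$$|\psi_{0i}(z)-\psi_{0i}(\tilde z)|\le1,\qquad\psi_i(z)-\psi_i(\tilde z)\in D,\qquad\epsilon\le m,\qquad f_*>-\infty. \tag{1.4}$$

The first condition fixes the unit of the objective. By the minimax theorem, $f_*$ is the value of the *convexified problem*:

$$f_*=\max\Big\{s_0:\ s\in\sum_i\operatorname{cl\,co}a_i(Z_i),\ s'\in S^*\Big\}. \tag{1.5}$$

An *aggregate solution* assigns convex weights $\nu_{ij}$ to the points $z_i^j$ returned for each block $i$. Its *value* is $s:=\sum_{i,j}\nu_{ij}a_i(z_i^j)$. When (1.1) is convex, the averages $\sum_j\nu_{ij}z_i^j$ are at least as good as $s$. For a given norm $\|\cdot\|$ with dual $\|\cdot\|_*$, the *infeasibility* of $u\in\mathbb R^n$ is

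$$\operatorname{viol}(u):=\min_{w\in S^*}\|u-w\|=\max_{y\in Y}\langle -y,u\rangle,\qquad Y:=\{y\in S:\|y\|_*\le1\}. \tag{1.6}$$

Kiwiel [Kiw06] treated oracles that are $\epsilon$-accurate at every call. He showed that a proximal bundle method finds aggregate solutions that are feasible and $\epsilon$-optimal in the limit, without knowing $\epsilon$ and even if no multiplier exists. We ask how many calls such recovery requires. The answer is given by the *vector balancing constant* of discrepancy theory,

$$\beta:=\sup\Big\{\min_{\sigma\in\{\pm1\}^l}\Big\|\sum_{j=1}^l\sigma_ju_j\Big\|:\ l\ge1,\ u_1,\dots,u_l\in D\Big\}. \tag{1.7}$$

Under (1.3)–(1.4) we prove the following for $\delta\in(0,1]$.

* With high probability, $O(m\delta^{-1}\operatorname{polylog}(mn/\delta))$ calls give an aggregate solution with $s_0\ge f_*-\epsilon-\delta$ and $\operatorname{viol}(s')\le\delta\beta$ (Theorem 3.4 and section 4.2). The error after $T$ calls therefore decays essentially like $1/T$, although the oracle is accurate only on average.
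* For equality constraints and $m/\delta\ge Cn\ln2n$, no method that returns aggregate solutions does better by more than logarithmic factors. This holds for every $D$ and every norm (Corollary 6.3).
* One returned point per block can be selected with no further loss in the objective and with additional infeasibility at most $\beta$ (Theorem 5.2). If $D$ is the Euclidean ball, $O(\log^2m)$ calls per block thus leave each constraint violated by only $O(\sqrt{\log n})$, even when $n$ is much larger than $m$.

We next relate these results to earlier work.

Primal recovery for separable nonconvex problems usually rests on the Shapley–Folkman lemma [AuE76], [FeK00], [VEG16], [DuA24], whose error bounds grow polynomially with $n$. The closest complexity result we know is [DPO26]. For exact oracles, and assuming that a multiplier exists, it needs $O(\eta^{-2}+m\eta^{-2/3})$ calls for Euclidean accuracy $\eta$ in the averaged problem. In our scaling $\eta=\delta/m$, so its first term is $m^2/\delta^2$.

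Cutting-plane methods with certificates [NOR10] use about $n$ evaluations of $f$ per digit, that is, $mn$ calls. Recently, rates near $1/T$ have been found for minimizing a single Euclidean-Lipschitz function over an $\ell_1$-ball [BGM26], [MaG26], and over general sets in terms of their Gaussian width [LGD26]. Applied to $f$ as a whole, such rates cost $m^2/\delta$ calls. Remark 6.4 shows that any method which evaluates all blocks at a common multiplier must pay about the smaller of these two amounts. The convex hull of independent samples, which corresponds to an oracle that ignores $y$, is studied in [HLO21].

Several of our tools are borrowed. The trial point is the mean of a perturbed leader [KaV05], a relative of the Steiner points of [BKL20], [Sel20]. Lemma 3.1 is a small-loss estimate, proved by the change of measure used in [AJL19]. General small-loss bounds in terms of a width appear in [Sak26]; for one block and a known target value, a $1/T$ rate can be deduced from them. Stored block linearizations are familiar from variance reduction [JoZ13]. Our level correction is modeled on the stepsize correction of [Kiw06]. The rounding is that of [LSV86], and the estimates of $\beta$ come from [Ban98], [DNT18]. The existence of sparse convex combinations was tied to $\beta$ in [ReR22]. Our contribution is to show that $\beta$ determines the oracle complexity of primal recovery, and that this rate is attained block by block with unknown $\epsilon$.

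We count oracle calls only. The auxiliary work is substantial (section 4.1), our constants are crude, and we make no claim about dual solutions.

Section 2 states the method and section 3 analyzes it. Section 4 discusses its implementation and the choice of its metric. Section 5 returns to the unconvexified problem, and section 6 gives lower bounds. Throughout, $|\cdot|$ is the Euclidean norm, $B$ is its unit ball, $G$ is a standard Gaussian vector, $t_+:=\max\{t,0\}$, and $C$ denotes absolute constants.

## 2. The perturbed bundle method.

Fix an invertible $n\times n$ matrix $A$ with $D\subset AB$, and let

$$\omega:=\mathbb E\|AG\|,\qquad\hat A:=\operatorname{diag}(1,A),\qquad X:=[0,1]\times\omega^{-1}Y. \tag{2.1}$$

Section 4.2 shows that $A$ can be chosen with $\omega$ close to $\beta$. A point $x\in X$ with $x_0>0$ represents the multiplier $x'/x_0\in S$, so multipliers of any size are available.

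For $y\in Y$ we have $\omega\ge\mathbb E|\langle y,AG\rangle|=\sqrt{2/\pi}\,|A^Ty|$. Hence, if $x\in X$ and $d$ is a difference of two points of $\operatorname{co}a_i(Z_i)$, then

$$|\hat A^Tx|\le2,\qquad|\hat A^{-1}d|\le\sqrt2,\qquad|\langle d,x\rangle|\le3. \tag{2.2}$$

Given a *tolerance* $\delta\in(0,1]$ and a *failure probability* $p\in(0,1)$, set

$$\Lambda:=32+\ln\frac m{\delta p},\qquad\xi:=\Lambda\hat AG.$$

For a continuous convex function $L$ on $X$, consider the *perturbed master problem*

$$\phi_L(w):=\min_{x\in X}\{L(x)+\langle w,x\rangle\}. \tag{2.3}$$

The function $\phi_L$ is concave and Lipschitz, and each minimizer in (2.3) is a supergradient of it. For almost every $w$, the minimizer is therefore unique and equals $\nabla\phi_L(w)$. Define

$$\Phi(L):=\mathbb E\,\phi_L(\xi),\qquad x(L):=\mathbb E\,\nabla\phi_L(\xi)\in X. \tag{2.4}$$

We have $x(L)_0>0$. Otherwise $\phi_L$ would not depend on $w_0$, whereas $\phi_L(w)\le L(1,0)+w_0$.

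The method works in *stages*. A stage starts from block aggregates $\bar a_i$ whose sum $\bar s$ should satisfy

$$v-\bar s_0\le\Delta,\qquad\operatorname{viol}(\bar s')\le\omega\Delta,\qquad\text{where }v:=f_*-\epsilon. \tag{2.5}$$

It tries to move $\bar s$ by a fixed fraction of the residual $(v-\bar s_0,-\bar s')$. Since $v$ is unknown, it uses $(\Delta-\rho,-\bar s')$ instead, and doubles $\rho$ whenever the oracle delivers noticeably less than this residual predicts.

**ALGORITHM 2.1.**

*Step 0 (initialization).* Call each block at $y=0$. Set $\bar a_i:=a_i(z_i(0))$ and $\Delta:=3m$.

*Step 1 (new stage).* Set $\bar s:=\sum_i\bar a_i$. If $\Delta\le\delta$, stop. Otherwise set
$$q:=\lceil80\Lambda^2/\Delta+6\Lambda\rceil,\quad N:=qm,\quad\rho:=\Delta/2,\quad c:=0,\quad L_0:=0,\quad k:=1.$$

*Step 2 (trial point).* Set
$$r^k:=(\Delta-\rho,-\bar s'),\qquad L_k^-:=L_{k-1}-\frac{\langle r^k,\cdot\rangle}{4m},\qquad x^k:=x(L_k^-).$$

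*Step 3 (oracle call).* Draw $i_k$ uniformly from $\{1\colon m\}$, independently of the past. Call block $i_k$ at $y^k:=(x^k)'/x^k_0$ to get $z^k$. Set
$$d^k:=a_{i_k}(z^k)-\bar a_{i_k},\qquad L_k:=L_k^-+\langle d^k,\cdot\rangle_+.$$

*Step 4 (level correction).* Add to $c$ the *deficit*
$$e_k:=\frac{\langle r^k,x^k\rangle}{4m}-\frac12\langle d^k,x^k\rangle_+. \tag{2.6}$$
If $c>3\Lambda$, double $\rho$ and set $c:=0$.

*Step 5 (loop).* If $k<N$, replace $k$ by $k+1$ and return to Step 2.

*Step 6 (aggregation).* Find $\lambda\in[0,1]^N$ maximizing
$$\min_{x\in X}\Big\langle\sum_{k=1}^N\Big(\lambda_kd^k-\frac{r^k}{4m}\Big),x\Big\rangle. \tag{2.7}$$
If no block was drawn more than $2q$ times in this stage, add $\frac1{2q}\sum_{k:i_k=i}\lambda_kd^k$ to $\bar a_i$ for each $i$. In either case, multiply $\Delta$ by $31/32$ and go to Step 1.

*Remark 2.2.*

(i) The test of Step 6 keeps each $\bar a_i$ in the convex hull of the vectors returned for block $i$. Thus $\bar s$ is always the value of an aggregate solution, and (2.2) applies to $d^k$.

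(ii) The term $\langle d^k,\cdot\rangle_+$ is the amount by which the new linearization raises the model $\langle\bar a_{i_k},\cdot\rangle$ of its block. These terms are nonnegative, so their sum can be estimated up to a constant factor with only a logarithmic additive error. This is why no error of order $\sqrt N$ appears below.

(iii) Neither $\epsilon$ nor $f_*$ is an input.

## 3. Convergence.

We begin by estimating how $\Phi$ responds to the model updates of Steps 2 and 3.

**LEMMA 3.1.** *Let $L$ be continuous and convex on $X$.*

(i) *$\Phi(L)\le\min_XL$ and $\Phi(0)\ge-\frac32\Lambda$.*

(ii) *If $\ell$ is linear, then $\Phi(L+\ell)\ge\Phi(L)+\ell(x(L+\ell))$.*

(iii) *If $|\hat A^{-1}d|\le\sqrt2$, then*
$$\Phi(L+\langle d,\cdot\rangle_+)\ge\Phi(L)+\tfrac12\langle d,x(L)\rangle_+-\tfrac32e^{-2\Lambda}.$$

*Proof.* (i) For the first bound, insert a minimizer of $L$ in (2.3) and use $\mathbb E\xi=0$. For the second, (2.1) gives
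$$-\Phi(0)=\mathbb E\max_X\langle-\xi,\cdot\rangle\le\Lambda\big((2\pi)^{-1/2}+1\big)\le\tfrac32\Lambda.$$

(ii) If $x$ attains $\phi_{L+\ell}(w)$, then $\phi_{L+\ell}(w)\ge\phi_L(w)+\ell(x)$. Put $w=\xi$ and take expectations.

(iii) Let $h:=\langle d,\nabla\phi_L\rangle_+$, so that $0\le h\le3$. Since $\langle d,x\rangle_+\ge\tau\langle d,x\rangle$ for $\tau\in[0,1]$, for almost every $w$ we have

$$\phi_{L+\langle d,\cdot\rangle_+}(w)\ge\max_{\tau\in[0,1]}\phi_L(w+\tau d)=\phi_L(w)+\int_0^1h(w+\tau d)\,d\tau. \tag{3.1}$$

The equality holds because $\tau\mapsto\phi_L(w+\tau d)$ is concave and, by Fubini's theorem, has derivative $\langle d,\nabla\phi_L(w+\tau d)\rangle$ for almost all $\tau$.

Fix $\tau$ and let $g:=\tau\hat A^{-1}d/\Lambda$. Then $|g|^2\le2/\Lambda^2$ and $\xi+\tau d=\Lambda\hat A(G+g)$. Shifting the Gaussian density gives

$$\mathbb E\,h(\xi+\tau d)=\mathbb E\big[h(\xi)\exp(\langle g,G\rangle-|g|^2/2)\big].$$

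The exponential is at least $1/2$ unless $\langle g,G\rangle<-1/2$. This event has probability at most $e^{-\Lambda^2/16}\le e^{-2\Lambda}$, since $\Lambda\ge32$. Therefore

$$\mathbb E\,h(\xi+\tau d)\ge\tfrac12\big(\mathbb E\,h(\xi)-3e^{-2\Lambda}\big).$$

Finally, $\mathbb E\,h(\xi)\ge\langle d,x(L)\rangle_+$ by Jensen's inequality. Taking expectations in (3.1) completes the proof. ∎

The next two lemmas concern one stage, and their probabilities are conditional on its start. During a stage we have $\delta<\Delta\le3m$, and hence

$$N\le81\Lambda^2m/\delta\le e^{2\Lambda}. \tag{3.2}$$

Let $\rho_*:=\Delta+\bar s_0-v$. This is the value of $\rho$ for which $r^k$ equals the true residual $r^*:=(v,0)-\bar s$. By (1.4)–(1.5), $f_*\ge\bar s_0-m$, so $v\ge\bar s_0-2m$. Thus (2.5) implies

$$0\le\rho_*\le5m. \tag{3.3}$$

**LEMMA 3.2.** *Suppose a stage starts with* (2.5). *Then, with probability at least $1-e^{-2\Lambda}$, we have $\rho\le\max\{\Delta/2,2\rho_*\}$ throughout the stage, and*

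$$\min_XL_N\ge1-5\Lambda^2. \tag{3.4}$$

*Proof.* Let $\gamma_k:=\langle d^k,x^k\rangle_+\in[0,3]$, and let $\mathbb E_k$ denote expectation given everything that precedes the draw of $i_k$. Since $i_k$ is uniform and $f(y^k)-\epsilon\ge v$, (1.3) yields

$$\mathbb E_k\gamma_k\ge\mathbb E_k\langle d^k,x^k\rangle\ge\frac{x_0^kv-\langle\bar s,x^k\rangle}m=\frac{\langle r^*,x^k\rangle}m. \tag{3.5}$$

Using $e^{-t}\le1-t/2$ on $[0,1]$, we also get $\mathbb E_ke^{-\gamma_k/3}\le\exp(-\mathbb E_k\gamma_k/6)$. If $\rho\ge\rho_*$ at Step 2, then $\langle r^k,x^k\rangle\le\langle r^*,x^k\rangle$, because $x_0^k\ge0$. In that case (2.6) and (3.5) give

$$\mathbb E_k\,e^{2e_k/3}\le1. \tag{3.6}$$

Let $\bar k$ be the first iteration, if any, that starts with $\rho\ge\rho_*$. It starts with $c=0$, and $\rho\ge\rho_*$ from then on. By (3.6), the process $\exp(\frac23\sum_{j=\bar k}^ke_j)$, taken to be $1$ for $k<\bar k$, is a nonnegative supermartingale. A further doubling requires it to exceed $e^{2\Lambda}$. By the maximal inequality, this has probability at most $e^{-2\Lambda}$.

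Assume that no such doubling occurs. Then $\rho$ is doubled only when $\rho<\rho_*$, which gives the first assertion.

If there are $j$ doublings in the stage, then $2^j\Delta/2\le10m$ by (3.3). Hence $2^{j+1}\le40m/\delta\le e^\Lambda$ and $j+1\le\frac32\Lambda$. Next, (1.6) and (2.5) give $\langle r^k,x^k\rangle\le2\Delta\le6m$, so $e_k\le\frac32$. The doublings split the stage into at most $j+1$ segments, and the deficits of each segment sum to at most $3\Lambda+\frac32$. Therefore

$$\sum_{k=1}^Ne_k\le\tfrac32\Lambda\big(3\Lambda+\tfrac32\big).$$

By Lemma 3.1(ii)–(iii),

$$\Phi(L_k)\ge\Phi(L_{k-1})-e_k-\tfrac32e^{-2\Lambda}. \tag{3.7}$$

Sum over $k$, and use Lemma 3.1(i) and (3.2), to obtain

$$\min_XL_N\ge-\tfrac32\Lambda-\tfrac32\Lambda\big(3\Lambda+\tfrac32\big)-\tfrac32\ge1-5\Lambda^2.\qquad∎$$

We now convert this lower bound on the model into primal progress.

**LEMMA 3.3.** *If a stage starts with* (2.5), *then* (2.5) *holds at the next visit to Step* 1 *with probability at least $1-(m+1)e^{-2\Lambda}$.*

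*Proof.* The number of draws of a block is binomial with mean $q\ge6\Lambda$. By Chernoff's bound, it exceeds $2q$ with probability at most $e^{-q/3}\le e^{-2\Lambda}$. So, with the stated probability, the conclusions of Lemma 3.2 hold and Step 6 replaces $\bar s$ by
$$\tilde s:=\bar s+\frac1{2q}\sum_k\lambda_kd^k.$$

Since $\langle d^k,x\rangle_+=\max_{\lambda_k\in[0,1]}\lambda_k\langle d^k,x\rangle$, the minimax theorem shows that the maximum of (2.7) is $\min_XL_N$. Let $\bar r=(\Delta-\bar\rho,-\bar s')$ be the average of $r^1,\dots,r^N$. Dividing (2.7) by $2q$ and using $N=qm$ and (3.4), we get

$$\big\langle\bar s+\tfrac18\bar r-\tilde s,x\big\rangle\le\frac{5\Lambda^2}{2q}\le\frac\Delta{32}\quad\text{for all }x\in X. \tag{3.8}$$

First take $x=(1,0)$. We have $v-\bar s_0=\Delta-\rho_*$, $\bar\rho\le\Delta/2+2\rho_*$, and $\rho_*\ge0$. Hence

$$v-\tilde s_0\le\Delta-\rho_*-\tfrac18(\Delta-\bar\rho)+\tfrac1{32}\Delta\le\tfrac{31}{32}\Delta.$$

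Next take $x=(0,y/\omega)$ and maximize over $y\in Y$. By (1.6),

$$\operatorname{viol}(\tilde s')\le\tfrac78\operatorname{viol}(\bar s')+\tfrac1{32}\omega\Delta\le\tfrac{31}{32}\omega\Delta.\qquad∎$$

Our main upper bound follows by induction over the stages.

**THEOREM 3.4.** *Suppose* (1.3)–(1.4) *hold and $D\subset AB$. Algorithm* 2.1 *makes at most $3000\,m\Lambda^2/\delta$ calls. With probability at least $1-p$, its final aggregate solution satisfies*

$$\bar s_0\ge f_*-\epsilon-\delta,\qquad\operatorname{viol}(\bar s')\le\delta\omega.$$

*Proof.* Consider the sum $\bar s$ produced by Step 0. For $x\in X$ with $x_0>0$, (1.2) and (2.2) give
$$x_0v\le x_0f(x'/x_0)\le\langle\bar s,x\rangle+3m.$$
By continuity, $x_0v\le\langle\bar s,x\rangle+3m$ on all of $X$. Taking $x=(1,0)$ and $x=(0,y/\omega)$ shows that (2.5) holds with $\Delta=3m$.

There are at most $1+32\ln(3m/\delta)\le32\Lambda$ stages. By Lemma 3.3, the probability that (2.5) ever fails is at most
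$$32\Lambda(m+1)e^{-2\Lambda}\le(64\Lambda e^{-\Lambda})(me^{-\Lambda})\le p.$$
Otherwise (2.5) holds at termination, where $\Delta\le\delta$.

The numbers $1/\Delta$ of the stages sum to at most $32/\delta$. The number of calls is therefore at most
$$m\big[1+2560\Lambda^2/\delta+32\Lambda(6\Lambda+1)\big]\le3000\,m\Lambda^2/\delta.\qquad∎$$

## 4. Modifications.

**4.1. Sampled trial points.** The expectation at Step 2 need not be computed exactly. Let $M_k:=1+|\hat A^{-1}r^k|/m$. Suppose Step 2 uses any $x^k\in X$ with $x_0^k>0$ and

$$|\hat A^T(x^k-x(L_k^-))|\le1/(NM_k). \tag{4.1}$$

Relations (3.5)–(3.6) are unaffected. The right side of (3.7) decreases by at most $1/N$, so (3.4) becomes $\min_XL_N\ge-5\Lambda^2$. This is all that (3.8) needs.

To obtain such a point, average $(1,0)$ and $K$ minimizers of (2.3) for independent samples of $\xi$. By (2.2), the left side of (4.1) has mean square at most $8/K$. If $T$ bounds the number of calls, then $K\ge8N^2M_k^2T/p$ ensures (4.1) at all iterations with probability at least $1-p$. Theorem 3.4 then holds with $2p$ in place of $p$.

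Sampling uses no oracle calls. For the maximum norm with inequality or equality constraints, (2.3) and (2.7) are linear programs of size polynomial in $n$ and $N$.

**4.2. Choice of the ellipsoid.** We use two published estimates. Banaszczyk [Ban98] proved that vectors of Euclidean length at most $1/5$ have a signed sum in any convex body of Gaussian measure at least $1/2$. Applying this to the body $\{w:\|Aw\|\le2\omega\}$ gives

$$\beta\le10\,\omega\quad\text{whenever }D\subset AB. \tag{4.2}$$

Conversely, the factorization theorem of [DNT18] states that for every $D$ and every norm there is $A$ with

$$D\subset AB\quad\text{and}\quad\omega\le C\beta\ln^{5/2}(2n). \tag{4.3}$$

With this $A$, and with $\delta$ divided by $C\ln^{5/2}(2n)$, Theorem 3.4 yields infeasibility at most $\delta\beta$.

Good ellipsoids are often explicit. The following examples use the maximum norm, for which $\omega$ is at most $\sqrt{2\ln2n}$ times the largest Euclidean row norm of $A$.

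(a) If $D=B$, then $A=I$ gives $\omega\le\sqrt{2\ln2n}$.

(b) Suppose each option of a block uses at most $h$ resources, in amounts between $0$ and $1$. Then $A=\sqrt{2h}\,I$ gives $\omega\le2\sqrt{h\ln2n}$.

(c) Suppose the constraints are indexed by time, as in unit commitment, and profiles have bounded variation:
$$D=\Big\{u:|u_1|+\sum_{j<n}|u_{j+1}-u_j|\le1\Big\}.$$
Then $D$ is the symmetric convex hull of the indicators of the sets $\{j\colon n\}$. Let $h:=1+\lceil\log_2n\rceil$, and let $H$ be the incidence matrix between the $n$ periods and the dyadic subintervals of $\{1\colon2^{h-1}\}$. Each indicator is a sum of at most $h$ distinct columns of $H$, and each row of $H$ has $h$ ones. Hence $A=(hHH^T)^{1/2}$ is admissible, and $\omega\le h\sqrt{2\ln2n}$.

**4.3. Weaker oracles.** Condition (1.3) entered only through (3.5). Theorem 3.4 therefore remains true if the right side of (1.3) is lowered to $f_*-\epsilon$.

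This covers randomized versions of the convex decompositions of [CaV02]. Let $m=1$, and let $Z_1\subset\{0,1\}^n$ consist of vectors with at most $h$ ones. Suppose a heuristic satisfies $\mathbb E\langle y,z(y)\rangle\ge\langle y,b\rangle$ for all $y\ge0$. Take a zero objective, $\psi_1(z):=z-b$, and $\epsilon:=0$, so that $f_*=0$. By example (b), $O(\delta^{-1}\sqrt h\operatorname{polylog}(n/\delta))$ runs give, with high probability, a mixture that is at least $b_j-\delta$ in every coordinate $j$.

## 5. Nonconvex programs.

We now pass from aggregate solutions to points of $Z_1\times\dots\times Z_m$, using the binary rounding of [LSV86].

**LEMMA 5.1.** *For every aggregate solution with value $s$, one can select a returned point $z_i$ for each block so that*

$$\sum_i\psi_{0i}(z_i)\ge s_0,\qquad\Big\|\sum_i\psi_i(z_i)-s'\Big\|\le\beta.$$

*Proof.* Suppose first that all weights are multiples of $2^{-l}$, where $l\ge1$. In each block the integers $2^l\nu_{ij}$ have an even sum, so the odd ones can be paired. Each pair $(z,\tilde z)$ gives a vector $\psi_i(z)-\psi_i(\tilde z)\in D$.

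Sign these vectors, over all blocks, so that their sum has norm at most $\beta$. Within each pair, transfer the weight $2^{-l}$ in the direction given by its sign. Reversing all the signs if necessary, we may assume that the objective does not decrease.

The new weights are nonnegative multiples of $2^{1-l}$, and the constraint vector has moved by at most $2^{-l}\beta$. After $l$ such steps all weights are $0$ or $1$, and the total movement is at most $\beta$.

General weights are limits of dyadic ones. Since there are only finitely many selections, the conclusion passes to the limit. ∎

**THEOREM 5.2.** *Under the assumptions of Theorem* 3.4, *with probability at least $1-p$ the points returned during Algorithm* 2.1 *include $z_i\in Z_i$, $i=1\colon m$, such that*

$$\sum_i\psi_{0i}(z_i)\ge f_*-\epsilon-\delta,\qquad\operatorname{viol}\Big(\sum_i\psi_i(z_i)\Big)\le\beta+\delta\omega\le11\,\omega.$$

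*Proof.* Combine Theorem 3.4, Lemma 5.1, and (4.2). ∎

*Remark 5.3.*

(i) By weak duality, $f_*$ is at least the optimal value of (1.1). For $\delta=1$, Theorem 5.2 thus gives an $(\epsilon+1)$-optimal point after $O(m\ln^2(2m/p))$ calls. In examples (a), (b), and (c), each constraint is violated by $O(\sqrt{\log n})$, $O(\sqrt{h\log n})$, and $O(\log^{3/2}n)$, respectively.

(ii) The selection can be computed if $\beta$ is replaced by $C\omega$. The algorithm of [BDG19] finds signs for vectors in $AB$, in randomized polynomial time, whose sum has expected norm at most $C\omega$. It suffices to keep $O(\log T)$ binary digits of the weights, where $T$ is the number of calls, and to give the discarded weight to the point of each block with the best objective.

(iii) For equality constraints, no bound valid for all $m$ can be below $\beta/2$. To see this, take a zero objective and $\psi_i(Z_i)=\{\pm u_i/2\}$, with $u_1,\dots,u_m$ nearly attaining (1.7).

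## 6. Lower bounds.

Remark 5.3(iii) concerns the nonconvexity of the blocks. We now show that $\beta$ also limits the speed at which the *convexified* problem can be solved. A *method* here may be randomized, may choose blocks and multipliers freely, and may compute without limit. Its output must be an aggregate solution.

For a matrix $U=[u_1,\dots,u_l]$ with linearly independent columns in $D$, let
$$\mu(U):=\big(\operatorname{vol}_l\{t\in\mathbb R^l:\|Ut\|\le1\}\big)^{-1/l}.$$
The volume theorem of [DNT18] states that

$$\beta\le C\ln(2n)\sup_U\mu(U). \tag{6.1}$$

It yields a vector that cannot be approximated with half of the columns.

**LEMMA 6.1.** *There are $l\le n$, vectors $u_1,\dots,u_l\in D$, weights $t\in[0,1]^l$, and a number $V\ge\beta/(C\ln2n)$ such that $\|u_j\|\le2V$ for all $j$, and*

$$\|Ut-w\|\ge V/32\quad\text{whenever }w\in\operatorname{span}\{u_j:j\in J\},\ |J|\le l/2. \tag{6.2}$$

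*Proof.* Choose $U$ attaining at least half of the supremum in (6.1). Replace it by a nonempty column submatrix with the largest $\mu$, and set $V:=\mu(U)$. The body $Q:=\{t:\|Ut\|\le V\}$ then has volume $1$, and all its coordinate sections $Q\cap\mathbb R^J$ have volume at least $1$. The one-dimensional sections give $\|u_j\|\le2V$.

Let $P_J$ be the projection that deletes the coordinates in $J$. By convexity, each fiber of $Q$ over $\frac12P_JQ$ contains a translate of $\frac12(Q\cap\mathbb R^J)$. Therefore
$$1=\operatorname{vol}Q\ge2^{-l}\operatorname{vol}(P_JQ)\operatorname{vol}(Q\cap\mathbb R^J),$$
and so $\operatorname{vol}(P_JQ)\le2^l$.

Draw $t$ uniformly from $[0,1]^l$. If (6.2) fails for $J$, then $P_Jt\in\frac1{32}P_JQ$. This has probability at most $2^l32^{-l/2}$. There are at most $2^l$ sets $J$, and $4^l32^{-l/2}<1$, so some $t$ works for all of them. ∎

**THEOREM 6.2.** *Let $S=\mathbb R^n$, let $D$ and the norm be arbitrary, and let $V$ be as in Lemma* 6.1. *For all $m\ge1$, $\epsilon\in(0,m/2]$, and $T\ge n$, there is a problem with an oracle satisfying* (1.3)–(1.4) *for which the following holds. With probability at least $1/2$, the output $s$ of any method making at most $T$ calls satisfies*

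$$s_0\le f_*-\epsilon-\frac\epsilon{512\,T}\qquad\text{or}\qquad\|s'\|\ge\frac{mV}{512\,T}.$$

*Proof.* Take $u_j$ and $t$ from Lemma 6.1. Let $\eta:=\epsilon/m$, $w_0:=0$, and
$$w_j:=u_j/2,\qquad\pi_j:=t_j/(4T),\qquad j=1\colon l.$$
Since $l\le T$, we may complete the $\pi_j$ to a probability distribution by a weight $\pi_0$. Set $\bar w:=\sum_j\pi_jw_j=Ut/(8T)$.

All blocks are identical. The set $a_i(Z_i)$ consists of

* the *ordinary* options $(0,w_j-\bar w)$, $j=0\colon l$;
* the *penalized* options $(-\eta,w_j-\bar w)$, $j=0\colon l$;
* one further option $(\eta,0)$, which is never returned.

Let $M(y):=\max_j\langle y,w_j-\bar w\rangle$. Then $f(y)=m\max\{\eta,M(y)\}$ and $f_*=\epsilon$. Condition (1.4) holds, since $\eta\le1/2$ and $D$ is symmetric and convex.

If $M(y)\le\eta$, the oracle returns ordinary option $j$ with probability $\pi_j$, and the expected Lagrangian value is $0$. Otherwise it returns a penalized option whose index attains $M(y)$, and the value is $M(y)-\eta$. In both cases (1.3) holds with equality.

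Let $J$ be the set of indices $j\ge1$ whose ordinary option is returned at least once. Then $\mathbb E|J|\le T\sum_{j\ge1}\pi_j\le l/4$, so $|J|\le l/2$ with probability at least $1/2$. Assume this is the case.

Let $W$ be the total weight that the output gives to penalized options. Then
$$s_0=-\eta W,\qquad s'=w+\tilde w-\frac m{8T}Ut,$$
where $w\in\operatorname{span}\{u_j:j\in J\}$ and $\|\tilde w\|\le WV$. By (6.2),
$$\|s'\|\ge\frac{mV}{256\,T}-WV.$$
The first alternative holds if $W\ge m/(512T)$, and the second holds otherwise. ∎

Together with Theorem 3.4, this determines the complexity of primal recovery.

**COROLLARY 6.3.** *Let $S=\mathbb R^n$, and fix $D$, the norm, $m$, and $\delta\in(0,1]$. Let $T(\delta)$ be the least number of calls with which some method achieves*
$$s_0\ge f_*-\epsilon-\delta,\qquad\|s'\|\le\delta\beta$$
*with probability at least $2/3$ on every instance satisfying* (1.3)–(1.4). *There is an absolute constant $C$ such that, if $m/\delta\ge Cn\ln2n$, then*

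$$\frac m{C\delta\ln2n}\le T(\delta)\le\frac{Cm}\delta\,\ln^{5/2}(2n)\,\ln^2\frac{2mn}\delta.$$

*Proof.* The upper bound follows from Theorem 3.4 and (4.3), and needs no condition on $m/\delta$. For the lower bound, apply Theorem 6.2 with $\epsilon:=m/2$ and $T:=\lceil m/(C\delta\ln2n)\rceil$. We have $n\le T\le2m/(C\delta\ln2n)$. If $C$ is large enough, then $\epsilon/(512T)>\delta$ and $mV/(512T)>\delta\beta$, so every method with at most $T$ calls fails with probability at least $1/2$. ∎

*Remark 6.4.* For the maximum norm with $D=B$ and $S=\mathbb R^n_+$, even exact oracles do not improve the rate while $T<n$. For $l\le n$, let each block have a zero objective and the $l$ options
$$\tfrac12\Big(\mathbf e_j-\frac1l\sum_{h\le l}\mathbf e_h\Big),\qquad j=1\colon l,$$
where the $\mathbf e_j$ are coordinate vectors. Let the oracle return the best option of least index. The convexified problem is feasible. However, if option $j$ is never returned, every aggregate solution violates constraint $j$ by $m/(2l)$. Taking $l=T+1$ gives infeasibility at least $m/(2T+2)$.

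In this example the response depends only on the multiplier. The same bound therefore holds with $T$ replaced by the number of distinct multipliers used. A method that evaluates all blocks at each trial point, such as a standard bundle or Dantzig–Wolfe method, thus needs at least $m\min\{n,\,m/(2\delta)-1\}$ calls for infeasibility $\delta$. Algorithm 2.1 needs $m/\delta$, up to logarithmic factors.
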